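# Sharp Convergence Rates of Stochastic Approximation with Discontinuously Controlled Markovian Noise via an Optimal-Stopping Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning algorithm acts greedily, the Markov chain that generates its data has a transition kernel that jumps with the iterate. Finite-time analysis of stochastic approximation in this regime is an open problem, because the solution of the Poisson equation jumps as well. We solve it for finite chains with finitely many switching modes and a smooth Lyapunov function, a setting that includes contractions in any norm.

For polyhedral switching regions, as in $\epsilon$-greedy exploration, the mean-square error under a learning rate $\alpha_n$ is $O(\alpha_n)$. This matches i.i.d. noise, needs no mixing assumption, and allows history-dependent tie-breaking. In general, the rate depends on how the regions meet at the solution. If they satisfy an error bound with exponent $\beta$, the rate is $O(\alpha_n^\beta)$, and it improves to $O(\alpha_n^{\min\{1,2\beta\}})$ for contractions. Both exponents are sharp. The proof corrects the Lyapunov function by the value of an optimal stopping problem in which forbidden transitions are allowed at a price.

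## 1 Introduction

Stochastic approximation (SA, Robbins and Monro, 1951) updates an estimate by
$$\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).$$
In reinforcement learning (RL), $\{Y_n\}$ is a trajectory that the agent itself steers. Its transition kernel $P_{\theta_n}$ therefore depends on the current estimate, and under $\epsilon$-greedy exploration this dependence is discontinuous. An arbitrarily small update can change the kernel by a constant, and this can happen at a positive fraction of all steps.

General finite-time analyses exclude such behavior. They assume that the kernel, or the solution of its Poisson equation, is Lipschitz in $\theta$ (Karimi et al., 2019; Zou et al., 2019; Liu et al., 2025; Singh et al., 2026). Greedy policies must then be replaced by softmax policies. Borkar (2006) allows arbitrary controls, and Fort et al. (2016) allow a discontinuous $F$, but their results are asymptotic. Gopalan and Thoppe (2022) study exact $\epsilon$-greedy policies asymptotically, with each sample drawn afresh from a stationary distribution. Rates under adaptive exploration are known when each step updates one coordinate of a fixed sup-norm contraction (Even-Dar and Mansour, 2003; Qu and Wierman, 2020). That structure is generally lost under function approximation.

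We are thus interested in convergence rates when

- (i) the kernel depends discontinuously on the iterate, or on the whole history, and
- (ii) the update is general, with stability given by a Lyapunov function or a contraction in some norm.

The survey of Chen and Maguluri (2026, Section 6.2) singles out this regime, which it calls rapidly time-inhomogeneous Markovian noise, as beyond the usual mixing and Poisson arguments. Our contribution is **a finite-time theory under both (i) and (ii), with exponents that cannot be improved.** Table 1 compares it with earlier work.

| | Dependence of the sampling on the past | Update | Rate |
|---|---|---|---|
| Liu et al. (2026) | Fixed kernel | General | ✓ |
| Karimi et al. (2019); Liu et al. (2025) | Lipschitz in $\theta$ | General | ✓ |
| Fort et al. (2016) | Hölder in $\theta$ | General | |
| Borkar (2006) | Arbitrary control | General | |
| Gopalan and Thoppe (2022) | $\epsilon$-greedy, stationary samples | Linear $Q$-learning, SARSA | |
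| Qu and Wierman (2020) | Any sufficiently exploring rule | Coordinatewise | ✓ |
| **This work** | Discontinuous or history-dependent | General | ✓ |

*Table 1: Analyses of SA under different sampling models.*

On the technical side, we place a correction term inside the Lyapunov function, as Kushner and Yin (2003) and Liu et al. (2026) do. Our correction does not solve a Poisson equation. It is the value of a penalized optimal stopping problem, and it remains Lipschitz in $\theta$ where the kernel jumps.

## 2 Main Results

Let $\mathcal Y$ be a finite state space. Each state has finitely many *modes*, and $\mathcal Z$ is the set of state-mode pairs $z=(y,u)$. Each pair has transition probabilities $p_\theta(z,\cdot)$ and a nonempty closed *cell* $\Theta_z\subseteq\mathbb R^d$ in which it may be used. For each $y$, the cells $\Theta_{(y,u)}$ cover $\mathbb R^d$.

We consider any process $(\theta_n,Z_n)$, with $Z_n=(Y_n,U_n)$ and deterministic $\theta_0$, that is adapted to a filtration $\{\mathcal F_n\}$ and satisfies
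$$
\begin{gathered}
\theta_{n+1}=\theta_n+\alpha_n\bigl(F(\theta_n,Z_n)+\xi_{n+1}\bigr),\\
\theta_n\in\Theta_{Z_n},\qquad \Pr(Y_{n+1}=y'\mid\mathcal F_n)=p_{\theta_n}(Z_n,y').
\end{gathered}\tag{SA}
$$
Where cells overlap, the mode may depend on the entire history and on extra randomness. For a piecewise defined kernel $P_\theta$, the cells are the closures of the pieces. For an unrestricted controller, every cell is $\mathbb R^d$.

Fix a target $\theta_*$. We write $|\cdot|$ for the Euclidean norm, $e_n\doteq\theta_n-\theta_*$, $s(\theta)\doteq1+|\theta-\theta_*|$ and $\mathbb E_n\doteq\mathbb E[\,\cdot\mid\mathcal F_n]$. Regularity is required only within a mode.

**Assumption 2.1.** There is $L<\infty$ such that, for all $z,y',\theta,\theta'$,
$$|F(\theta,z)-F(\theta',z)|\le L|\theta-\theta'|,\qquad |p_\theta(z,y')-p_{\theta'}(z,y')|\le \frac{L|\theta-\theta'|}{s(\theta)}.$$
Each function $\theta\mapsto p_\theta(z,y')$ is either identically zero or bounded away from zero. Moreover, $\mathbb E_n[\xi_{n+1}]=0$ and $|\xi_{n+1}|\le Ls(\theta_n)$.

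The conditions on $p$ are automatic for piecewise constant kernels. We assume neither irreducibility nor aperiodicity.

A *plan* is a subset of $\mathcal Z$ with at most one mode per state. A *loop* is a nonempty plan $\Gamma$ whose states form a closed communicating class under its modes. There are finitely many loops, and they do not depend on $\theta$. Let $\nu^\Gamma_\theta$ be the stationary distribution on $\Gamma$, and define
$$f_\Gamma(\theta)\doteq\sum_{z\in\Gamma}\nu_\theta^\Gamma(z)F(\theta,z),\qquad \Theta_\Gamma\doteq\bigcap_{z\in\Gamma}\Theta_z,\qquad d_\Gamma(\theta)\doteq\max_{z\in\Gamma}\operatorname{dist}(\theta,\Theta_z).$$

**Assumption 2.2.** There are $c,\mu>0$ and a function $V$ with Lipschitz gradient such that $V(\theta_*)=0$, $V(\theta)\ge c|\theta-\theta_*|^2$, and
$$\langle\nabla V(\theta),f_\Gamma(\theta)\rangle\le-\mu V(\theta)\quad\text{for every loop }\Gamma\text{ and every }\theta\in\Theta_\Gamma.$$

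Where each state has one admissible mode, this is the usual drift condition for the chain with $\theta$ frozen. Where cells overlap, it also covers breaking ties differently in different states.

We call (SA) *contractive* if there are a norm $\|\cdot\|$ and constants $\tau>0$, $\kappa\in[0,1)$ such that
$$\|\theta+\tau f_\Gamma(\theta)-\theta_*\|\le\kappa\|\theta-\theta_*\|\quad\text{for every loop }\Gamma\text{ and every }\theta\in\Theta_\Gamma.\tag{1}$$
Assumption 2.2 then holds for every $\mu\in(0,2(1-\kappa)/\tau)$, by Lemma 7.

The last assumption concerns only the cells. We set $\operatorname{dist}(\cdot,\emptyset)=\infty$.

**Assumption 2.3.** There is $\beta\in(0,1]$ such that every loop $\Gamma$ satisfies the following.

- (a) If $\theta_*\in\Theta_\Gamma$, then $\operatorname{dist}(\theta,\Theta_\Gamma)=O(d_\Gamma(\theta)^\beta)$ as $\theta\to\theta_*$.
- (b) Along any sequence with $|\theta|\to\infty$ and $d_\Gamma(\theta)=o(|\theta|)$, we have $\operatorname{dist}(\theta,\Theta_\Gamma)=o(|\theta|)$.

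**Remark 1.** If the cells are finite unions of polyhedra, then (a) holds with $\beta=1$. Indeed, near $\theta_*$ only the pieces containing $\theta_*$ matter. By Hoffman (1952), the distance to a nonempty intersection of polyhedra is at most a constant times the largest individual distance. For semialgebraic cells, (a) holds for some $\beta>0$ by the Łojasiewicz inequality (Bochnak et al., 1998, Section 2.6).

Condition (b) holds whenever the cells agree with closed cones outside a bounded set, because every limit point of $\theta/|\theta|$ then lies in all the cones. Greedy policies with tabular or linear values have polyhedral cones as cells, so they satisfy Assumption 2.3 with $\beta=1$.

**Theorem 1.** Let Assumptions 2.1–2.3 hold. Put $b\doteq\min\{1,2\beta\}$ if (SA) is contractive, and $b\doteq\beta$ otherwise. For every $\lambda\in(0,\mu)$ and $q\ge1$, there are $\bar\alpha>0$ and $C<\infty$ with the following property. For all nonincreasing positive learning rates with $\alpha_0\le\bar\alpha$, all initial conditions, and every way of choosing the modes,
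$$\bigl(\mathbb E|e_n|^{2q}\bigr)^{1/q}\le C\bigl(|e_0|^2+\alpha_0^2\bigr)\prod_{k=0}^{n-1}(1-\lambda\alpha_k)+C\sum_{k=0}^{n-1}\alpha_k^{1+b}\prod_{j=k+1}^{n-1}(1-\lambda\alpha_j).\tag{2}$$
The standard learning rates give the following bounds.

1. If $\alpha_n\equiv\alpha\le\bar\alpha$, then $\mathbb E|e_n|^2\le Ce^{-\lambda\alpha n}|e_0|^2+C\alpha^b$.
2. Let $\alpha_n=\alpha/(n+n_0)^\eta$ with any $\alpha,n_0>0$. Suppose that $0<\eta<1$, or that $\eta=1$ and $\mu\alpha>b$. Then $(\mathbb E|e_n|^{2q})^{1/q}=O(\alpha_n^b)$, and $n^\zeta|e_n|^2\to0$ almost surely for every $\zeta<\eta b$.

The proof is developed in Section 3. The exponent $b=1$ is optimal already for i.i.d. noise: the recursion $\theta_{n+1}=\theta_n+\alpha(\xi_{n+1}-\theta_n)$ with random signs has limiting variance $\alpha/(2-\alpha)$. The next theorem shows that the smaller exponents are optimal too. It also shows that stability of the frozen chains alone is insufficient.

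**Theorem 2.** Consider nonincreasing learning rates with $\alpha_0$ sufficiently small and $1/\alpha_{n+1}-1/\alpha_n\le1/2$. Each of the following occurs in an instance where $\xi_n=0$, $F(\theta,y)$ is affine in $\theta$ and independent of the mode, and the kernel is a function of $\theta_n$ alone. The instances and the constants $c_0>0$ do not depend on the learning rates.

1. For any $\beta\in(0,1]$: Assumptions 2.1–2.3 hold, and $|e_n|^2\ge c_0\alpha_n^\beta$ for all $n$.
2. For any $\beta\in(0,1/2]$: Assumptions 2.1–2.3 and (1) hold, and $|e_n|^2\ge c_0\alpha_n^{2\beta}$ for all $n$.
3. The kernel is constant on each of two complementary half-spaces. Every frozen chain has a unique stationary distribution, and its expected update is exactly $\theta_*-\theta$. Yet $|\theta_n|\to\infty$.

The proof is in Appendix C. The allowed learning rates include small constants and $\alpha/(n+n_0)^\eta$ for large $n_0$, with $\alpha\ge2$ if $\eta=1$.

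## 3 Optimal-Stopping Drift and Proof of Theorem 1

Throughout, $C$ denotes a constant that may change between occurrences. It does not depend on $n$, the learning rates, the initial condition, or the choice of modes.

### 3.1 Background on Optimal Stopping

Fix $\theta$ and a reward $r:\mathcal Z\to\mathbb R$. A *stopping plan* is a plan that contains no loop. We follow its modes until we reach a state that it does not cover, and then stop.

For a plan $\sigma$, let $P_{\sigma,\theta}$ be the $\mathcal Y\times\mathcal Y$ matrix whose row $y$ is $p_\theta(z,\cdot)$ if $z=(y,u)\in\sigma$, and zero if $y$ is uncovered. Define the vector $r_\sigma$ in the same way. For a stopping plan, $G_{\sigma,\theta}\doteq(I-P_{\sigma,\theta})^{-1}$ exists and is nonnegative (Lemma 6).

**Lemma 1.** Suppose $\sum_{z\in\Gamma}\nu^\Gamma_\theta(z)r(z)\le0$ for every loop $\Gamma$. Then
$$h(y)\doteq\max_{\text{stopping plans }\sigma}\,(G_{\sigma,\theta}r_\sigma)(y)\tag{3}$$
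is nonnegative, and $r(z)+\sum_{y'}p_\theta(z,y')h(y')\le h(y)$ for all $z=(y,u)\in\mathcal Z$.

This is a standard fact of dynamic programming (cf. Bertsekas and Tsitsiklis, 1991), and $h$ is an analogue of the available storage of Willems (1972). A proof is in Appendix B.1. We will use that (3) is a maximum of finitely many linear functions of $r$, so it is Lipschitz even where the maximizer jumps.

### 3.2 Limitations of Frozen-Kernel Analyses

For a fixed kernel, Liu et al. (2026) add $\alpha_n\langle\nabla V(\theta_n),H_{\theta_n}(Y_n)\rangle$ to a Moreau envelope $V$, where $H_\theta$ solves the Poisson equation. Corrections of this type leave the remainder
$$\alpha_n\bigl\langle\nabla V(\theta_n),H_{\theta_{n+1}}(Y_{n+1})-H_{\theta_n}(Y_{n+1})\bigr\rangle.$$
It has order $\alpha_n^2$ when $H_\theta$ is Lipschitz. When the iterate crosses a switching surface, it has order $\alpha_n$, like the drift itself. Coupling with a frozen chain fails for the same reason. By Theorem 2(3), this remainder can cause divergence.

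A natural repair is to take the worst case over all modes. However, an inadmissible mode need not have negative drift. Restricting the worst case to admissible modes restores the drift, but can make the correction discontinuous again.

### 3.3 Stopping Correction

We allow every mode at every $\theta$ and charge it in proportion to its distance from admissibility, in the manner of exact penalization (Clarke, 1983). Fix $\lambda\in(0,\mu)$ and define
$$g_\theta(z)\doteq\langle\nabla V(\theta),F(\theta,z)\rangle+\lambda V(\theta),\qquad g_\Gamma(\theta)\doteq\sum_{z\in\Gamma}\nu^\Gamma_\theta(z)g_\theta(z).$$
The first step bounds what a loop can gain by being slightly inadmissible.

**Lemma 2.** There is $B_0<\infty$ such that $g_\Gamma(\theta)\le B_0s(\theta)^2\bigl(d_\Gamma(\theta)/s(\theta)\bigr)^b$ for every loop $\Gamma$ and every $\theta\in\mathbb R^d$.

The proof is in Appendix B.2. For $\alpha\in(0,1]$ and a large constant $B$, let $h^\alpha_\theta$ be the value (3) for the reward
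$$r^\alpha_\theta(z)\doteq g_\theta(z)-B\alpha^{b-1}s(\theta)\operatorname{dist}(\theta,\Theta_z)-B\alpha^bs(\theta)^2.\tag{4}$$
The algorithm never pays the middle term, because it uses only admissible modes. The last term pays for loops that are within about one step of being admissible.

**Lemma 3.** For a suitable $B$, the following hold, with $s=s(\theta)$.

- (a) If $z=(y,u)$ and $\theta\in\Theta_z$, then
$$\langle\nabla V(\theta),F(\theta,z)\rangle+\sum_{y'}p_\theta(z,y')h^\alpha_\theta(y')\le h_\theta^\alpha(y)-\lambda V(\theta)+B\alpha^bs^2.$$
- (b) $0\le h^\alpha_\theta(y)\le C|\theta-\theta_*|\,s$.
- (c) If $0<\alpha'\le\alpha$ and $|\theta'-\theta|\le s$, then
$$h^{\alpha'}_{\theta'}(y)\le h^\alpha_\theta(y)+C\alpha^{b-1}s|\theta'-\theta|+C\alpha^bs^2.$$

The proof is in Appendix B.3. Our drift function is
$$W_n\doteq V(\theta_n)+\alpha_nh^{\alpha_n}_{\theta_n}(Y_n).$$

**Lemma 4.** For every $\lambda'\in(0,\lambda)$ there is $\bar\alpha\in(0,1]$ such that, whenever $\alpha_{n+1}\le\alpha_n\le\bar\alpha$,
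$$c|e_n|^2\le W_n\le C(|e_n|^2+\alpha_n^2),\tag{5}$$
$$W_{n+1}\le(1-\lambda'\alpha_n)W_n+C\alpha_n^{1+b}+M_{n+1},\tag{6}$$
where $\mathbb E_n[M_{n+1}]=0$ and $M_{n+1}^2\le C\alpha_n^2W_n(1+W_n)$.

The proof is in Appendix B.4. Theorem 1 follows by taking $L^q$ norms in (6), as shown in Appendix B.5.

### 3.4 A Converse

For linear SA under an unrestricted controller, contraction in some norm is also necessary.

**Corollary 1.** Suppose every cell is $\mathbb R^d$, $p$ does not depend on $\theta$, $F$ is affine in $\theta$, and $\xi_n=0$. Suppose every state is reachable from every other under suitable modes. Then the following are equivalent.

1. There are $C,\lambda>0$ such that $\mathbb E|e_n|^2\le Ce^{-\lambda\alpha n}|e_0|^2+C\alpha$ for all $n$, all small constant learning rates $\alpha$, all initial conditions, and all choices of modes.
2. Condition (1) holds in some norm.

The proof is in Appendix B.6.

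## 4 Applications

Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition function $p(s'|s,a)$, reward $r(s,a)$ and discount $\gamma\in(0,1)$. Assume that the uniformly random policy induces an irreducible chain, which may be periodic.

After observing $S_{n+1}$, the agent nominates an action $U_n$. It plays $A_{n+1}=U_n$ with probability $1-\epsilon$ and a uniformly random action otherwise, where $\epsilon\in(0,1]$ is fixed.

**SARSA with exact $\epsilon$-greedy exploration.** Let $U_n$ maximize $Q_n(S_{n+1},\cdot)$, with arbitrary tie-breaking, and update the visited entry by
$$Q_{n+1}(S_n,A_n)=Q_n(S_n,A_n)+\alpha_n\bigl(r(S_n,A_n)+\gamma Q_n(S_{n+1},A_{n+1})-Q_n(S_n,A_n)\bigr).$$
The target $\theta_*$ is the fixed point $q_\epsilon$ of
$$(T_\epsilon Q)(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)\Bigl[(1-\epsilon)\max_{a'}Q(s',a')+\frac{\epsilon}{|\mathcal A|}\sum_{a'}Q(s',a')\Bigr].$$
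Here the cells are essential, since nongreedy nominations would lead to other fixed points.

**Gradient TD under an arbitrary learning agent.** Now let $U_n$ depend on the history in any way. We evaluate a target policy $\pi$ with features $\phi(s,a)$, using the action-value form of GTD2 (Sutton et al., 2009). Write $\phi_n\doteq\phi(S_n,A_n)$ and $\bar\phi_n\doteq\sum_a\pi(a|S_{n+1})\phi(S_{n+1},a)$. The updates are
$$
\begin{aligned}
x_{n+1}&=x_n+\alpha_n(\phi_n-\gamma\bar\phi_n)\phi_n^\top w_n,\\
w_{n+1}&=w_n+\alpha_n\bigl(r(S_n,A_n)+(\gamma\bar\phi_n-\phi_n)^\top x_n-\phi_n^\top w_n\bigr)\phi_n.
\end{aligned}
$$
Without a condition on the features, the limit would depend on the behavior. We use the following one, which holds in linear Markov decision processes with linearly independent features.

**Condition 4.1.** The feature matrix $\Phi$ has full column rank, and the Bellman operator $Q\mapsto r+\gamma P_\pi Q$ maps its column space into itself.

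The action-value function of $\pi$ then equals $\Phi x_*$ for a unique $x_*$, and the target is $\theta_*=(x_*,0)$.

**Proposition 1.** SARSA satisfies Assumptions 2.1–2.3 with $\beta=1$. Under Condition 4.1, so does GTD2.

The proof is in Appendix D. Theorem 1 now yields the following.

**Theorem 3.** Let $\alpha_n=\alpha/(n+1)^\eta$, with $0<\eta<1$, or with $\eta=1$ and $\alpha$ sufficiently large. In both settings of Proposition 1,
$$\mathbb E|\theta_n-\theta_*|^2=O(n^{-\eta}),$$
and $|\theta_n-\theta_*|^2=o(n^{-\zeta})$ almost surely for every $\zeta<\eta$.

Neither result uses a projection or a smoothed policy. Tabular SARSA has coordinatewise structure, so the method of Qu and Wierman (2020) is also available for it, at the cost of logarithmic factors. For gradient TD, we know of no earlier last-iterate rate under arbitrary history-dependent behavior.

## 5 Related Work

**Controlled Markovian noise.** The Poisson equation approach to iterate-dependent kernels is developed by Benveniste et al. (1990). Borkar (2006) shows that bounded iterates with controlled noise track a differential inclusion defined by stationary occupation measures. Yaji and Bhatnagar (2018) treat set-valued updates. Our loops are the extreme occupation measures, so Assumption 2.2 is a Lyapunov condition for an inclusion of this kind. Theorems 1 and 2 show that the rate depends on something such a condition does not record, namely how the cells meet.

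**Perturbed Lyapunov functions.** Corrected Lyapunov functions are classical in SA (Kushner and Yin, 2003). Liu et al. (2026) combine a Poisson correction with the Moreau envelope of Chen et al. (2020) to obtain a conditional one-step drift for arbitrary-norm contractions. Lemma 4 has the same form. Correctors that solve nonlinear Bellman equations appear in homogenization (Evans, 1989). The new ingredient here is the learning-rate-dependent penalty (4), which turns a discontinuous constraint on the modes into a Lipschitz reward.

## 6 Conclusion

We established sharp finite-time rates for SA whose noise is switched discontinuously by the iterate or by the history. Polyhedral switching preserves the i.i.d. rate, while tangential contact between cells can lower the exponent.

Three questions remain. First, our constants use compactness and worst-case hitting times, so their sharp dependence on problem size is open. Second, our proof needs finitely many states and modes. Third, Assumption 2.2 requires a smooth Lyapunov function. It does not cover analyses based on a nonsmooth duality gap, such as those of fictitious play.

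## A Auxiliary Lemmas

For $j\in\{0,1,2\}$, say that $\varphi:\mathbb R^d\to\mathbb R$ has *degree $j$ with constant $K$* if
$$|\varphi(\theta)|\le Ks(\theta)^j,\qquad|\varphi(\theta')-\varphi(\theta)|\le Ks(\theta)^{j-1}|\theta'-\theta|\quad\text{whenever }|\theta'-\theta|\le s(\theta).$$

**Lemma 5.** Lipschitz functions have degree 1, and $V$ has degree 2. Finite sums and maxima preserve the degree, with the sum of the constants as a constant. If $\varphi,\psi$ have degrees $i,j$ with constants $K,K'$, and $i+j\le2$, then $\varphi\psi$ has degree $i+j$ with constant $5KK'$.

*Proof.* In the stated range, $s(\theta')\le2s(\theta)$. Since $\theta_*$ minimizes $V$, we have $|\nabla V(\theta)|\le C|\theta-\theta_*|$ and $V(\theta)\le C|\theta-\theta_*|^2$, which gives the claim for $V$. For products, use
$$|\varphi\psi(\theta')-\varphi\psi(\theta)|\le|\varphi(\theta')|\,|\psi(\theta')-\psi(\theta)|+|\psi(\theta)|\,|\varphi(\theta')-\varphi(\theta)|.$$
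The other claims follow from the triangle inequality. ∎

**Lemma 6.** For every stopping plan $\sigma$, the entries of $G_{\sigma,\theta}$ are nonnegative and have degree 0. For every loop $\Gamma$ and $z\in\Gamma$, the function $\nu^\Gamma_\theta(z)$ has degree 0 and is at least a constant $\nu_{\min}>0$.

*Proof.* Let $m=|\mathcal Y|$, and let $p_{\min}>0$ bound the nonzero transition probabilities from below. Under $\sigma$, an uncovered state is reachable from every state, since otherwise $\sigma$ would contain a loop. Hence the row sums of $P_{\sigma,\theta}^m$ are at most $1-p_{\min}^m$. So $G_{\sigma,\theta}=\sum_{k\ge0}P_{\sigma,\theta}^k$ is nonnegative and uniformly bounded. Degree 0 follows from Assumption 2.1 and
$$G_{\sigma,\theta'}-G_{\sigma,\theta}=G_{\sigma,\theta'}(P_{\sigma,\theta'}-P_{\sigma,\theta})G_{\sigma,\theta}.$$

For $z\in\Gamma$, the plan $\sigma=\Gamma\setminus\{z\}$ is a stopping plan because $\Gamma$ is irreducible. Let $\mathbf 1_\sigma$ indicate the states it covers. The mean return time formula gives
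$$1/\nu^\Gamma_\theta(z)=1+\sum_{y'}p_\theta(z,y')(G_{\sigma,\theta}\mathbf 1_\sigma)(y').$$
The right side has degree 0 and is at least one. Its reciprocal therefore has degree 0 and is bounded away from zero. ∎

**Lemma 7.** Condition (1) implies Assumption 2.2 for every $\mu\in(0,2(1-\kappa)/\tau)$.

*Proof.* The Moreau envelope of Chen et al. (2020) provides, for every $\delta>0$, a norm $\|\cdot\|_m$ such that $\frac12\|\cdot\|_m^2$ has Lipschitz gradient and $\|x\|_m\le\|x\|\le(1+\delta)\|x\|_m$. Put $e=\theta-\theta_*$ and $V(\theta)=\frac12\|e\|_m^2$. For $\theta\in\Theta_\Gamma$, convexity of the norm gives
$$\langle\nabla V(\theta),\tau f_\Gamma(\theta)\rangle\le\|e\|_m\bigl(\|e+\tau f_\Gamma(\theta)\|_m-\|e\|_m\bigr)\le-2\bigl(1-\kappa(1+\delta)\bigr)V(\theta).$$
Choose $\delta$ small enough. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 1

The empty plan gives $h\ge0$. Since (3) is continuous in $r$, we may subtract a positive constant from $r$ and let it tend to zero at the end. So assume that every loop has strictly negative mean reward.

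Write $v_\sigma=G_\sigma r_\sigma$, omitting $\theta$, and choose a stopping plan $\sigma$ that maximizes $\sum_yv_\sigma(y)$. We claim that
$$v_\sigma(y)\ge0,\qquad v_\sigma(y)\ge r(z)+\sum_{y'}p(z,y')v_\sigma(y')\quad\text{for all }z=(y,u).\tag{7}$$
Suppose one of these inequalities fails at $y$. Change the decision at $y$ to stopping or to $u$, respectively, and call the new plan $\sigma'$. Then
$$\Delta\doteq r_{\sigma'}+P_{\sigma'}v_\sigma-v_\sigma$$
is positive at $y$ and zero elsewhere. If $\sigma'$ contained a loop, averaging $\Delta$ under its stationary distribution would show that its mean reward is nonnegative. So $\sigma'$ is a stopping plan. But then $v_{\sigma'}-v_\sigma=G_{\sigma'}\Delta\ge\Delta$, which contradicts the choice of $\sigma$.

By (7), every stopping plan $\sigma''$ satisfies $(I-P_{\sigma''})v_\sigma\ge r_{\sigma''}$, and hence $v_\sigma\ge v_{\sigma''}$. Thus $h=v_\sigma$, and (7) proves the lemma. ∎

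### B.2 Proof of Lemma 2

Fix $\Gamma$. By Lemmas 5 and 6, $g_\Gamma$ has degree 2 and the coordinates of $f_\Gamma$ have degree 1. Assumption 2.2 gives
$$g_\Gamma(\theta)\le-(\mu-\lambda)c|\theta-\theta_*|^2\quad\text{on }\Theta_\Gamma.\tag{8}$$
If the lemma fails, there are points $x_k$ with
$$g_\Gamma(x_k)>k\,s(x_k)^2\bigl(d_\Gamma(x_k)/s(x_k)\bigr)^b.\tag{9}$$
Then $g_\Gamma(x_k)>0$. Since $g_\Gamma/s^2$ is bounded, also $d_\Gamma(x_k)/s(x_k)\to0$. After passing to a subsequence, one of three cases holds.

*Case 1: $x_k\to x\ne\theta_*$.* The cells are closed, so $x\in\Theta_\Gamma$. Then $g_\Gamma(x)<0$ by (8), contradicting continuity.

*Case 2: $|x_k|\to\infty$.* Assumption 2.3(b) gives $x_k'\in\Theta_\Gamma$ with $|x'_k-x_k|=o(s(x_k))$. Hence
$$g_\Gamma(x_k)\le-(\mu-\lambda)c|x_k'-\theta_*|^2+o(s(x_k)^2),$$
which is negative for large $k$.

*Case 3: $x_k\to\theta_*$.* Then $\theta_*\in\Theta_\Gamma$. Let $x_k'$ be a nearest point of $\Theta_\Gamma$, and put $\ell_k=|x_k-x_k'|$. Assumption 2.3(a) gives $\ell_k\le Cd_\Gamma(x_k)^\beta$ for large $k$. Therefore
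$$g_\Gamma(x_k)\le g_\Gamma(x_k')+C\ell_k\le Cd_\Gamma(x_k)^\beta,$$
which contradicts (9) when $b=\beta$.

In the contractive case, (1) at $\theta_*$ gives $f_\Gamma(\theta_*)=0$. Both $\nabla V$ and $f_\Gamma$ are then Lipschitz near $\theta_*$ and vanish there, so
$$g_\Gamma(x_k)-g_\Gamma(x_k')\le C\ell_k\bigl(|x_k'-\theta_*|+\ell_k\bigr).$$
Combining this with (8) and Young's inequality gives $g_\Gamma(x_k)\le C\ell_k^2\le Cd_\Gamma(x_k)^{2\beta}$. This contradicts (9) for $b=\min\{1,2\beta\}$. ∎

### B.3 Proof of Lemma 3

Take $B=B_0/\nu_{\min}\ge B_0$. For $t\ge0$ we have $t^b\le\alpha^{b-1}t+\alpha^b$, as one sees separately for $t\le\alpha$ and $t>\alpha$. Lemma 2 therefore gives
$$g_\Gamma(\theta)\le B_0\alpha^{b-1}s\,d_\Gamma(\theta)+B_0\alpha^bs^2.$$
Also $\sum_{z\in\Gamma}\nu_\theta^\Gamma(z)\operatorname{dist}(\theta,\Theta_z)\ge\nu_{\min}d_\Gamma(\theta)$. Thus every loop has nonpositive mean reward under (4), at every $\theta$. Lemma 1 applies, and (a) is its inequality for a pair with $\operatorname{dist}(\theta,\Theta_z)=0$.

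For (b), note that $r^\alpha_\theta(z)\le g_\theta(z)\le C|\theta-\theta_*|s$. The matrices $G_{\sigma,\theta}$ are nonnegative and bounded, so the same upper bound holds for $h^\alpha_\theta$.

For (c), the inequality $(\alpha')^{b-1}\ge\alpha^{b-1}$ gives $r^{\alpha'}_{\theta'}\le r^\alpha_{\theta'}+B\alpha^bs(\theta')^2$. Hence
$$h^{\alpha'}_{\theta'}(y)\le h^\alpha_{\theta'}(y)+C\alpha^bs^2.$$
The functions $s$ and $\operatorname{dist}(\cdot,\Theta_z)$ are Lipschitz. By Lemma 5, $r_\theta^\alpha(z)$ has degree 2 with constant $C\alpha^{b-1}$. By (3) and Lemma 6, so does $h_\theta^\alpha(y)$. Thus $h^\alpha_{\theta'}(y)-h^\alpha_\theta(y)\le C\alpha^{b-1}s|\theta'-\theta|$, which proves (c). ∎

### B.4 Proof of Lemma 4

Write $s_n=s(\theta_n)$ and $h_n=h^{\alpha_n}_{\theta_n}$. The bounds (5) follow from Lemma 3(b) and $\alpha_n|e_n|s_n\le2|e_n|^2+\alpha_n^2$.

Assumption 2.1 gives $|\theta_{n+1}-\theta_n|\le C\alpha_ns_n$, which is at most $s_n$ when $\bar\alpha$ is small. Smoothness of $V$ gives
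$$V(\theta_{n+1})\le V(\theta_n)+\alpha_n\langle\nabla V(\theta_n),F(\theta_n,Z_n)+\xi_{n+1}\rangle+C\alpha_n^2s_n^2.$$
Nonnegativity of the correction and Lemma 3(c) give
$$\alpha_{n+1}h^{\alpha_{n+1}}_{\theta_{n+1}}(Y_{n+1})\le\alpha_nh_n(Y_{n+1})+C\alpha_n^{1+b}s_n^2.$$
Define
$$M_{n+1}\doteq\alpha_n\langle\nabla V(\theta_n),\xi_{n+1}\rangle+\alpha_n\Bigl(h_n(Y_{n+1})-\sum_{y'}p_{\theta_n}(Z_n,y')h_n(y')\Bigr).$$
It has conditional mean zero, and $|M_{n+1}|\le C\alpha_n|e_n|s_n$. By (5), $|e_n|^2\le CW_n$ and $s_n^2\le C(1+W_n)$. This proves the bound on $M_{n+1}^2$.

Add the two one-step inequalities and apply Lemma 3(a), which is valid because $\theta_n\in\Theta_{Z_n}$. We obtain
$$W_{n+1}\le W_n-\lambda\alpha_nV(\theta_n)+M_{n+1}+C\alpha_n^{1+b}s_n^2.$$
Since $V(\theta_n)\ge W_n-C\alpha_ns_n^2$ and $b\le1$, it follows that
$$W_{n+1}\le(1-\lambda\alpha_n)W_n+M_{n+1}+C\alpha_n^{1+b}(1+W_n).$$
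Choosing $\bar\alpha$ with $C\bar\alpha^b\le\lambda-\lambda'$ gives (6). ∎

### B.5 Proof of Theorem 1

It suffices to treat integers $q\ge2$. Given $\lambda$, choose $\lambda<\lambda_1<\lambda_2<\mu$. Construct $W_n$ with parameter $\lambda_2$, and apply Lemma 4 with $\lambda'=\lambda_1$. Then
$$0\le W_{n+1}\le X_n+M_{n+1},\qquad X_n\doteq(1-\lambda_1\alpha_n)W_n+C\alpha_n^{1+b},$$
where we take $C\ge1$. For small $\bar\alpha$, we have $W_n\le2X_n$ and $\alpha_n^2\le X_n$. Hence
$$M_{n+1}^2\le C\alpha_n^2X_n(1+X_n)\le CX_n^2.$$
In the binomial expansion of $(X_n+M_{n+1})^q$, the linear term has conditional mean zero. Each higher term is at most $CX_n^{q-2}M_{n+1}^2$. Therefore
$$\mathbb E_n[W_{n+1}^q]\le X_n^q+C\alpha_n^2X_n^{q-1}(1+X_n)\le\bigl(X_n+C\alpha_n^2(1+X_n)\bigr)^q.$$

Put $u_n=(\mathbb EW_n^q)^{1/q}$. It is finite because $s(\theta_{n+1})\le(1+C\alpha_n)s(\theta_n)$. After decreasing $\bar\alpha$, Minkowski's inequality gives
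$$u_{n+1}\le(1-\lambda\alpha_n)u_n+C\alpha_n^{1+b}.\tag{10}$$
Iterating (10) and using (5) proves (2). For a constant learning rate, summing the geometric series proves part 1.

For part 2, (10) holds for all large $n$. If $\eta=1$, choose $\lambda$ with $\lambda\alpha>b$. In either case there is $\lambda_0\in(0,\lambda)$ such that, for large $n$,
$$(\alpha_{n+1}/\alpha_n)^b\ge1-\frac{\eta b}{n+n_0}\ge1-\lambda_0\alpha_n.$$
If $K\ge C/(\lambda-\lambda_0)$ and $u_n\le K\alpha_n^b$, then (10) gives $u_{n+1}\le K\alpha_n^b(1-\lambda_0\alpha_n)\le K\alpha_{n+1}^b$. Taking $K$ large enough to start the induction proves $u_n=O(\alpha_n^b)$.

Finally, let $\zeta<\zeta'<\eta b$. Markov's inequality gives $\Pr(|e_n|^2>n^{-\zeta'})=O(n^{-q(\eta b-\zeta')})$. This is summable for large $q$, so the Borel–Cantelli lemma gives the almost sure rate. ∎

### B.6 Proof of Corollary 1

Statement 2 implies statement 1 by Lemma 7 and Theorem 1, since Assumption 2.3 holds trivially with $\beta=1$.

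Conversely, fix loops $\Gamma_1,\dots,\Gamma_m$ and durations $t_1,\dots,t_m\ge0$ with sum $t$. Run consecutive stages of $\lfloor t_i/\alpha\rfloor$ steps. In stage $i$, use the modes of $\Gamma_i$ on its states and uniformly random modes elsewhere. By reachability, this finite chain has $\Gamma_i$ as its only recurrent class.

We use the classical averaging theorem (Kushner and Yin, 2003, Chapter 8). For Lipschitz $F$ and a fixed finite chain with a unique stationary distribution, the interpolated iterates converge in probability to the mean ODE on bounded time intervals as $\alpha\to0$. Applying it stage by stage, the final iterate converges to $x(t)$, where $x(0)=\theta_0$ and $\dot x=f_{\Gamma_i}(x)$ during stage $i$. Statement 1 and Fatou's lemma give
$$|x(t)-\theta_*|^2\le Ce^{-\lambda t}|\theta_0-\theta_*|^2.$$
Taking $\theta_0=\theta_*$ shows that $f_\Gamma(\theta)=A_\Gamma(\theta-\theta_*)$ for some matrices $A_\Gamma$.

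As in converse Lyapunov theory for switched systems (Molchanov and Pyatnitskiy, 1989), define
$$\|v\|\doteq\sup e^{\lambda t/2}\bigl|e^{t_mA_{\Gamma_m}}\cdots e^{t_1A_{\Gamma_1}}v\bigr|,$$
where the supremum is over all finite sequences of loops and durations. This is a norm with $|v|\le\|v\|\le\sqrt C|v|$, and $\|e^{\tau A_\Gamma}v\|\le e^{-\lambda\tau/2}\|v\|$. In the induced operator norm, $\|I+\tau A_\Gamma\|\le e^{-\lambda\tau/2}+O(\tau^2)$. For small $\tau$, this is below one for every loop, which proves (1). ∎

## C Proof of Theorem 2

All three instances have $\theta_*=0$, deterministic transitions, and $F(\theta,y)=-\theta+k_y(\theta)$. The modes of a state are its outgoing edges, so loops are simple cycles and Assumption 2.1 holds. Unless stated otherwise, the cell of an edge is the whole space. We start with two shared observations.

*Rescaling.* Put $\alpha_{-1}=\alpha_0$ and $\rho_n=(1-\alpha_n)\alpha_{n-1}/\alpha_n$. The condition on the learning rates gives $\sum_n\alpha_n=\infty$ and
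$$1-\rho_n=\alpha_{n-1}\Bigl(1-\frac1{\alpha_n}+\frac1{\alpha_{n-1}}\Bigr)\in\Bigl[\frac{\alpha_{n-1}}2,\alpha_{n-1}\Bigr].\tag{11}$$
If a coordinate obeys $w_{n+1}=(1-\alpha_n)w_n+\alpha_na_n$, then $\hat w_n\doteq w_n/\alpha_{n-1}$ obeys $\hat w_{n+1}=\rho_n\hat w_n+a_n$.

*Geometry.* Suppose $(v,w)$ is within distance $\delta$ of both $\{w\le0\}$ and $\{w\ge|v|^{1/\beta}\}$. Then $|w|\le\delta$, and a nearest point of the second set has second coordinate at most $2\delta$. Hence
$$|(v,w)|\le2\delta+(2\delta)^\beta.\tag{12}$$
In parts 1 and 2, exactly one loop has two proper cells, and they are these two sets. Their intersection is $\{v=w=0\}$, so (12) verifies both parts of Assumption 2.3. Every other loop has $\operatorname{dist}(\cdot,\Theta_\Gamma)=d_\Gamma$.

### C.1 Part 1

Let $\theta=(x,v,w)$, with states $\mathsf{H,U,T,P,D,K}$ and
$$k_{\mathsf H}=k_{\mathsf T}=0,\quad k_{\mathsf U}=(0,0,2),\quad k_{\mathsf D}=(0,0,-1),\quad k_{\mathsf P}=(0,1,0),\quad k_{\mathsf K}=(20x,-1,0).$$
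The transitions are as follows.

- From $\mathsf H$, go to $\mathsf K$ if $v\ge20x^2$. Otherwise, go to $\mathsf U$ if $w\le0$ and to $\mathsf D$ if $w>0$.
- From $\mathsf U$, go to $\mathsf T$.
- From $\mathsf T$, go to $\mathsf P$ if $w\ge|v|^{1/\beta}$, and to $\mathsf H$ otherwise.
- From $\mathsf P$, $\mathsf D$ and $\mathsf K$, go to $\mathsf H$.

The edges $\mathsf{HK}$, $\mathsf{HU}$, $\mathsf{HD}$, $\mathsf{TP}$ have the cells $\{v\ge20x^2\}$, $\{w\le0\}$, $\{w\ge0\}$, $\{w\ge|v|^{1/\beta}\}$, respectively.

The loops are $\mathsf{HK}$, $\mathsf{HD}$, $\mathsf{HUT}$ and $\mathsf{HUTP}$. The sums of $\langle\theta,k_y\rangle$ over them are $20x^2-v$, $-w$, $2w$ and $2w+v$. Each is nonpositive on the corresponding $\Theta_\Gamma$, since $v=w=0$ on the last one. So Assumption 2.2 holds with $V=\frac12|\theta|^2$ and $\mu=2$.

Start from $\theta_0=(1,0,0)$ and $Y_0=\mathsf H$. A step from $\mathsf H$ preserves signs, so $w\le0$ at $\mathsf U$, $w\ge0$ at $\mathsf D$, and $v\ge0$ at $\mathsf K$. The rescaled recursions then give, by induction,
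$$-1\le\hat w_n\le2,\qquad \hat v_n\ge-1,\qquad \hat w_n\ge1\ \text{ if }Y_n=\mathsf T.\tag{13}$$
The state $\mathsf P$ is entered only when $|v|\le w^\beta$, so $v_n\le(2\alpha_0)^\beta+\alpha_0$. In particular, $v_n$ and $w_n$ are $O(\alpha_0^\beta)$ uniformly in $n$.

Partition time into consecutive blocks $I$ with $t\doteq\sum_{j\in I}\alpha_j\in[1,2]$. Write $t_y=\sum_{j\in I}\alpha_j\mathbf 1\{Y_j=y\}$. Summing the recursions for $w$ and $v$ over a block gives
$$t_{\mathsf D}=2t_{\mathsf U}+O(\alpha_0^\beta),\qquad t_{\mathsf K}=t_{\mathsf P}+O(\alpha_0^\beta).$$

Call a block *low* if $20x_j^2\le\alpha_j^\beta$ throughout it. Suppose the chain takes the edge $\mathsf{HU}$ at a time $j$ in a low block. Then $v_j<\alpha_j^\beta$. Since $(1-\alpha_{j+1})\alpha_j\le\alpha_{j+1}$, we get $v_{j+2}\le\alpha_{j+1}^\beta$. By (13), also $v_{j+2}\ge-\alpha_{j+1}$ and $w_{j+2}\ge\alpha_{j+1}$. So the test at $\mathsf T$ succeeds.

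The learning rates are monotone, so shifting a set of times by one step changes its total weight by $O(\alpha_0)$. In a low block, therefore,
$$t_{\mathsf T}=t_{\mathsf U}+O(\alpha_0),\qquad t_{\mathsf P}=t_{\mathsf U}+O(\alpha_0),\qquad t_{\mathsf H}=t_{\mathsf U}+t_{\mathsf D}+t_{\mathsf K}+O(\alpha_0).$$
Adding the six weights gives $t=10t_{\mathsf K}+O(\alpha_0^\beta)$. Since $x_{j+1}=(1-\alpha_j+20\alpha_j\mathbf 1\{Y_j=\mathsf K\})x_j$, the change in $\log x$ over a low block is
$$20t_{\mathsf K}-t+O(\alpha_0)=t+O(\alpha_0^\beta),$$
which is positive for small $\alpha_0$.

Within any block, $x$ retains at least a fraction $e^{-4}$ of any earlier value. So if a block is not low, the next block starts at a time $n$ with $x_n^2\ge e^{-8}\alpha_n^\beta/20$. Low blocks preserve this bound, and it holds at $n=0$. Hence it holds at the start of every block, and $x_n^2\ge e^{-16}\alpha_n^\beta/20$ for all $n$. ∎

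### C.2 Part 2

Let $\theta=(v,w)$, with states $\mathsf H,\mathsf T,\mathsf T',\mathsf P,\mathsf R$ and
$$k_{\mathsf H}=(0,1),\quad k_{\mathsf T}=k_{\mathsf T'}=(0,-1),\quad k_{\mathsf P}=(5v,0),\quad k_{\mathsf R}=0.$$
The transitions are as follows.

- From $\mathsf H$, go to $\mathsf T$ if $w\le0$, and to $\mathsf T'$ otherwise.
- From $\mathsf T$, go to $\mathsf P$ if $w\ge|v|^{1/\beta}$, and to $\mathsf R$ otherwise.
- From $\mathsf T'$, go to $\mathsf R$. From $\mathsf P$ and $\mathsf R$, go to $\mathsf H$.

The edges $\mathsf{HT}$ and $\mathsf{TP}$ have the cells $\{w\le0\}$ and $\{w\ge|v|^{1/\beta}\}$. The two loops through $\mathsf R$ have $f_\Gamma(\theta)=-\theta$. The loop $\mathsf{HTP}$ has $\Theta_\Gamma=\{0\}$ and $f_\Gamma(0)=0$. So (1) holds with $\tau=1$ and $\kappa=0$.

Start from $\theta_0=(1,0)$ and $Y_0=\mathsf H$. The chain is at $\mathsf H$ exactly when $n$ is a multiple of three. We claim that $\hat w_n\in[-4/5,0]$ at these times. By (11), $1-\rho_n\ge(1-\rho_{n+1})/2$ and $\rho_{n+1}\ge1/2$, so
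$$1-\rho_n\rho_{n+1}\ge\tfrac54(1-\rho_{n+1}).$$
Thus $\hat w_n\in[-4/5,0]$ implies
$$\hat w_{n+2}=\rho_n\rho_{n+1}\hat w_n-(1-\rho_{n+1})\in[-4/5,0].$$
As $\hat w_{n+3}=\rho_{n+2}\hat w_{n+2}$, the claim follows by induction. So the chain always moves from $\mathsf H$ to $\mathsf T$, arriving with $w_{n+1}\ge\alpha_n/5$.

If the cycle starting at $n$ visits $\mathsf P$, then for small $\alpha_0$,
$$v_{n+3}=(1-\alpha_n)(1-\alpha_{n+1})(1+4\alpha_{n+2})v_n\ge(1+\alpha_n)v_n,\tag{14}$$
where we used $\alpha_{n+2}\ge\alpha_n/(1+\alpha_n)$. This happens whenever $0<v_n\le(\alpha_n/5)^\beta$. Within any cycle, $v$ retains at least half its initial value. By induction, $v_n\ge\frac12(\alpha_n/5)^\beta$ at multiples of three. Hence $v_n\ge\frac14(\alpha_n/5)^\beta$ at all times. ∎

### C.3 Part 3

Take the instance of part 2 and replace the test at $\mathsf T$ by $w>0$. The kernel now depends only on whether $w\le0$. For frozen $\theta$, the unique recurrent class is $\{\mathsf H,\mathsf T,\mathsf R\}$ if $w\le0$ and $\{\mathsf H,\mathsf T',\mathsf R\}$ otherwise. In both cases, the expected update is $-\theta$.

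The sequence $w_n$ is the same as in part 2, so the actual chain visits $\mathsf P$ in every cycle. By (14) and $\sum_n\alpha_{3n}=\infty$, we have $v_n\to\infty$. ∎

## D Proof of Proposition 1

Let $Y_n=(S_n,A_n,S_{n+1})$, ranging over triples with $p(s'|s,a)>0$, and let the mode be the nominated action $U_n$. Let $\mathcal F_n$ contain the history up to that nomination. From $(s,a,s')$ in mode $u$, the next state is $(s',a',s'')$ with probability
$$\bigl((1-\epsilon)\mathbf 1\{a'=u\}+\epsilon/|\mathcal A|\bigr)\,p(s''|s',a').$$
These probabilities do not depend on $\theta$, and their support does not depend on $u$. By irreducibility, every loop $\Gamma$ covers all triples. Its stationary distribution has the form $m_\Gamma(s,a)p(s'|s,a)$ with $m_\Gamma>0$. Put $D_\Gamma=\operatorname{diag}(m_\Gamma)$, and let $m_{\min}>0$ be the smallest diagonal entry over all loops.

**SARSA.** For $z=(s,a,s',u)$, the cell is $\{Q:Q(s',u)=\max_{a'}Q(s',a')\}$. It is a polyhedral cone, so Assumption 2.3 holds with $\beta=1$. Let $F(Q,z)$ vanish outside the coordinate $(s,a)$, where it equals
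$$r(s,a)+\gamma\Bigl[(1-\epsilon)Q(s',u)+\frac\epsilon{|\mathcal A|}\sum_{a'}Q(s',a')\Bigr]-Q(s,a).$$
The rest of the update is a martingale difference of norm at most $2|Q_n|$. So Assumption 2.1 holds.

If $Q\in\Theta_\Gamma$, every mode in $\Gamma$ is greedy for $Q$, and hence $f_\Gamma(Q)=D_\Gamma(T_\epsilon Q-Q)$. Since $T_\epsilon$ is a $\gamma$-contraction in the sup norm,
$$\|Q+f_\Gamma(Q)-q_\epsilon\|_\infty\le\bigl(1-(1-\gamma)m_{\min}\bigr)\|Q-q_\epsilon\|_\infty.$$
Lemma 7 gives Assumption 2.2.

**GTD2.** Every cell is the whole space, the update is affine, and $\xi_n=0$. So Assumptions 2.1 and 2.3 hold with $\beta=1$.

Condition 4.1 gives a matrix $J$ with $(I-\gamma P_\pi)\Phi=\Phi J$. It is invertible because the left side is injective. Put $\Sigma_\Gamma=\Phi^\top D_\Gamma\Phi\succ0$ and $v=J(x-x_*)$. Then
$$f_\Gamma(x,w)=\bigl(J^\top\Sigma_\Gamma w,\ -\Sigma_\Gamma v-\Sigma_\Gamma w\bigr).$$
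Let $V=\frac12|x-x_*|^2+\frac12|w|^2+\delta w^\top v$, which is positive definite for small $\delta>0$. Direct calculation and Young's inequality give
$$
\begin{aligned}
\langle\nabla V,f_\Gamma\rangle&=-w^\top\Sigma_\Gamma w-\delta v^\top\Sigma_\Gamma v-\delta v^\top\Sigma_\Gamma w+\delta w^\top JJ^\top\Sigma_\Gamma w\\
&\le-(1-C\delta)\,w^\top\Sigma_\Gamma w-\tfrac\delta2v^\top\Sigma_\Gamma v.
\end{aligned}
$$
There are finitely many loops and $J$ is invertible. For small $\delta$, the right side is therefore at most $-\mu V$ for some $\mu>0$ independent of $\Gamma$. This verifies Assumption 2.2. ∎
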